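# Outlier-Robust Warm-Starts for L-/L♮-Convex Minimization via the h-Index of the Prediction Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sakaue and Oki (2022) showed that an L-/L♮-convex function can be minimized from a prediction $\hat p$ with $\mathrm O(\|p^*-\hat p\|_\infty)$ calls to a local optimization solver. One badly predicted coordinate can make this bound arbitrarily large. We show that, for integer-valued functions, $\tilde{\mathrm O}(\eta+k)$ expected calls to the same solver suffice when all but $k$ unknown coordinates have error at most $\eta$. Thus the $\ell_\infty$-error can be replaced by the *h-index* of the error vector. Up to rounding, this index is at most the $\ell_\infty$-error, the $\ell_0$-error, and the square root of the $\ell_1$-error. The algorithm also uses a number of function evaluations that is polynomial in $k$ and in the logarithm of the largest error. These can be dropped if the solver returns its usual dual certificate. In that model we prove a lower bound that matches up to polylogarithmic factors for every error profile.

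## 1 Introduction

When similar instances are solved again and again, earlier solutions make natural starting points. Dinitz et al. [8] justified this practice for weighted bipartite matching. Sakaue and Oki [17] extended their result to L-/L♮-convex minimization, which also covers weighted matroid intersection and discrete energy minimization. Let $e=p^*-\hat p$ be the difference between an optimal solution and the prediction. The main theorem of [17] bounds the number of local optimization calls by $\mathrm O(\|e\|_\infty)$. A later refinement [18] lets $p^*$ be the closest optimal solution.

Both bounds are governed by the worst coordinate. Yet a prediction may be accurate almost everywhere and useless in a few unknown places, for example at the users whose preferences changed overnight. This raises a question: *which feature of the error determines the cost of a warm start?*

**Our contribution** is an answer that is tight up to polylogarithmic factors. Define the *h-index* of $e\in\mathbb R^n$ by
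$$h(e)=\min\{t\in\mathbb Z_{\ge0} : |e_i|>t\text{ for at most }t\text{ indices }i\}.$$
We show that $\tilde{\mathrm O}(h(e)+1)$ calls suffice for integer-valued functions. We also show that $\Omega(h(e))$ local queries are necessary. If $h(e)\ge1$, at least $h(e)$ entries exceed $h(e)-1$ in absolute value. Hence
$$h(e)\le\min\bigl\{\lceil\|e\|_\infty\rceil,\ \|e\|_0,\ 1+\|e\|_q^{q/(q+1)}\bigr\}\qquad(q\ge1).$$
In particular $h(e)\le n$, so we also get a worst-case guarantee, whose absence is listed as a limitation in [17].

**Table 1.** Numbers of local optimization calls when all errors are at most $D$ and all but $k$ are at most $\eta$. Here $M$ bounds the gain of one local step, and bounds involving $M$ assume integer values. Our bounds hold in expectation.

| Method | Calls | Remark |
|---|---|---|
| Steepest descent [17, 18] | $\mathrm O(D)$ | |
| Scaling [12, 14] | $\mathrm O(n\log(2+D/n))$ | calls on rescaled functions |
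| Theorem 1(1) | $\mathrm O((\eta+1+k\log n)\min\{k+1,\log M\})$ | plus $\mathrm{poly}(k,\log D)$ evaluations |
| Theorem 1(2) | $\mathrm O((\eta+1)\log M+k\log^6(nDM))$ | calls return certificates |
| Theorem 2 | at least $h(e)/16$ | all queries counted |

For one error of size $n$ and constant errors elsewhere, both earlier bounds are of order $n$, while ours is $\mathrm O(\log n)$. For the heavy-tailed profile $|e_i|\approx n/i$, they are again of order $n$, while ours is $\tilde{\mathrm O}(\sqrt n)$.

The algorithm confines most coordinates to a small box around the prediction and frees the others one at a time. It samples these from a distribution built from local calls. The central fact is a dichotomy: either a sample finds a new outlier with constant probability, or $\mathrm O(\eta+1)$ steps inside the box halve the slope. This is why the costs of $\eta$ and $k$ add instead of multiplying.

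### 1.1 Related work

**Theoretically fast algorithms.** The scaling bound in Table 1 is due to Kolmogorov and Shioura [12], and recent work still cites it as the best known [19]. Some special cases have much faster dedicated algorithms, including minimum-cost flow [7] and weighted matroid intersection [9]. We do not claim to beat these. As in [17], our subject is how often a given local solver must be called.

For continuous convex functions, $\ell_q$-ball oracles with $q\ge2$ admit acceleration with exponent $q/(q+1)$ [1, 4]. Graur et al. [11] study submodular set functions with sparse minimizers.

**Algorithms with predictions.** Besides [17, 18], the closest work is by Chen et al. [6]. Their bound for bipartite matching depends on the $\ell_0$-error of a feasible dual prediction. That measure tolerates outliers but not small errors in every coordinate. Ours tolerates both, for general L-/L♮-convex functions and infeasible predictions.

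**Borrowed techniques.** Sampling an entry of a greedy vector by binary search follows [2, 5]. The log-concave cutting-plane method in Appendix C adapts Paes Leme et al. [16]. Using an $\ell_1$-penalty to keep a solution local is familiar from graph diffusions [10]. Our initialization uses the maximal-matching argument for vertex cover.

## 2 Preliminaries

Let $V=\{1,\dots,n\}$ with $n\ge2$. We write $\mathbf 1_X$ for the indicator vector of $X\subseteq V$, and set $\mathbf 1=\mathbf 1_V$ and $v(X)=\sum_{i\in X}v_i$. The positive and negative parts of $v$ are $v^+,v^-\ge0$. The symbols $\vee,\wedge$ denote entrywise maximum and minimum, and $[d]_a^b$ is $d$ with its entries clipped to $[a,b]$.

For $S\subseteq V$, let $\mathbb Z^S$ be the set of integer vectors supported on $S$. Let $\|d\|_\infty^\pm=\|d^+\|_\infty+\|d^-\|_\infty$, and let $\|d\|_{-S}$ be the same quantity after the entries in $S$ are set to zero. Arithmetic operations have unit cost.

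### 2.1 Background on discrete convex analysis

Let $g:\mathbb Z^V\to\mathbb R\cup\{+\infty\}$, and call $p$ *feasible* if $g(p)<+\infty$. A function with a feasible point is *L-convex* if $g(p)+g(q)\ge g(p\vee q)+g(p\wedge q)$ and $g$ changes by a fixed constant when $\mathbf 1$ is added. That constant is zero if $g$ has a minimizer. The feasible set is described by inequalities $p_j-p_i\le\gamma_{ij}$ with integer $\gamma_{ij}$ [14].

A function $g$ is *L♮-convex* if $(p_0,p)\mapsto g(p-p_0\mathbf 1)$ is L-convex. This lifting preserves the local optimization problem, and we can set $\hat p_0=p^*_0=0$. It therefore suffices to treat the L-convex case.

**Assumption 1.** The function $g$ is L-convex and has a minimizer. Its feasible set is given by $m$ inequalities $p_j-p_i\le\gamma_{ij}$, and a feasible point can be found in $T_{\rm prj}$ time.

After lifting, this holds in every application in [17], including the general one.

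For an L-convex function $\varphi$ with a minimizer, define the *slope* at a feasible $p$ and the *partial minimum* by
$$s_\varphi(p)=\varphi(p)-\min_{X\subseteq V}\varphi(p+\mathbf 1_X),\qquad \varphi_S(p)=\inf_{y\in\mathbb Z^S}\varphi(p+y).$$

Vectors $u,u'$ are *comonotone* if $(u_i-u_j)(u'_i-u'_j)\ge0$ for all $i,j$. For integer $d$, two examples are $([d]_a^b,\,d-[d]_a^b)$ and $(\mathbf 1_U,\,d-\mathbf 1_U)$ with $U=\{i:d_i>t\}$.

The next two lemmas are proved in Appendix A. The first is a form of the standard translation submodularity [14]. In both, $\varphi$ is L-convex with a minimizer $p^*$, and $p$ is feasible.

**Lemma 1.** If $u,u'\in\mathbb Z^V$ are comonotone, then $\varphi(p+u+u')+\varphi(p)\ge\varphi(p+u)+\varphi(p+u')$.

**Lemma 2.**

- **(a)** If $U=\{i:p^*_i-p_i>t\}$, then $\varphi(p+\mathbf 1_U)\le\varphi(p)$.
- **(b)** For all $q$ and $S$, we have $\varphi_S(q)\ge\varphi_S(p)-s_\varphi(p)\|q-p\|_{-S}$.
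- **(c)** If $\varphi(p')\le\varphi(q)+\varepsilon$ whenever $p\wedge p'\le q\le p\vee p'$, then $s_\varphi(p')\le s_\varphi(p)+\varepsilon$.
- **(d)** Let $r\in\mathbb Z_{\ge0}$ and $P^\pm=\{i:\pm(p^*_i-p_i)>r\}$. Suppose that $2\varphi(p)-\varphi(p+\mathbf 1_Y)-\varphi(p-\mathbf 1_{Y'})\le\mu$ for all $Y\subseteq P^+$ and $Y'\subseteq P^-$. Then $\tilde p=p+[p^*-p]_{-r}^r$ is feasible and $s_\varphi(\tilde p)\le\mu$.

Call a feasible $\tilde p$ a *$(\sigma,r)$-witness* for $(\varphi,p,S)$ if $s_\varphi(\tilde p)\le\sigma/16$ and $|\tilde p_i-p_i|\le r$ for all $i\notin S$. Suppose that a witness exists and $s_\varphi(p)\le\sigma$. Applying (b) at $\tilde p$ and then at $p$, with $\|\tilde p-p\|_{-S}\le 2r$, gives
$$\varphi(q)\ge\varphi_S(p)-3r\sigma-\frac{\sigma}{16}\|q-p\|_{-S}\qquad\text{for all }q.\tag{1}$$
Witnesses appear only in the analysis.

### 2.2 Local optimization and steepest descent

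A *call* at a feasible $p$ takes $T_{\rm loc}$ time. It returns a set $X$ minimizing $g(p+\mathbf 1_X)$, along with $g(p)$ and $g(p+\mathbf 1_X)$. This is the local step of [17].

A *certificate* at $p$ is a vector $v$ such that
$$g(q)\ge g(p)+\langle v,q-p\rangle\ \text{ for all }q,\qquad\|v\|_1=2s_g(p).$$
It satisfies $v(V)=0$, so $v^+(V)=v^-(V)=s_g(p)$. Certificates are the optimal dual solutions of the local problem.

We use two known results.

**Proposition 1.**

- **(a)** [15, Theorem 1.2] Let an L-/L♮-convex function have a minimizer $q$. Steepest descent from a feasible $p$ with directions $\pm\mathbf 1_X$ stops at a minimizer within $\|q-p\|_\infty^\pm+1$ iterations. In particular, points of slope zero are optimal.
- **(b)** [12, 14] Consider an L♮-convex function of $d$ variables whose feasible set is given explicitly and has $\ell_\infty$-diameter at most $K$. It can be minimized from a feasible point with $\mathrm{poly}(d,\log K)$ evaluations and operations.

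## 3 Outlier-robust framework and its applications

**Theorem 1.** Let $g$ satisfy Assumption 1. Suppose we are given $\hat p\in\mathbb R^V$ and integers $k\ge0$, $D\ge1$ and $0\le\eta\le D$ such that some minimizer $p^*$ satisfies
$$\|p^*-\hat p\|_\infty\le D,\qquad |p^*_i-\hat p_i|\le\eta\ \text{ for all but at most $k$ indices }i.$$
Let $M\ge2$ bound $s_g$ on the feasible points within $\ell_\infty$-distance $4D$ of $p^*$, and let $\Lambda=\log(nDM)$. There are randomized algorithms that always return a minimizer, with the following expected costs.

1. The first makes $N=\mathrm O((\eta+1+k\log n)(k+1))$ calls and $\mathrm{poly}(k,\log D)$ further evaluations of $g$. If $g$ is integer-valued, the factor $k+1$ improves to $\min\{k+1,\log M\}$.
2. If $g$ is integer-valued and calls also return certificates, the second makes $N=\mathrm O((\eta+1)\log M+k\Lambda^6)$ calls and no further evaluations.

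Apart from the evaluations, the expected time is $\mathrm O(T_{\rm prj}+N(T_{\rm loc}+m+n\log n))$, plus $\mathrm{poly}(k,\log D)$ in the first claim and $\mathrm{poly}(k,\Lambda)$ in the second.

For $k=0$ the polynomial terms are absent, and the first claim recovers the number of calls in [17, Theorem 1]. We prove the first claim below and the second in Appendix C.

### 3.1 Algorithm

Rounding $\hat p$ preserves the hypotheses, so assume $\hat p\in\mathbb Z^V$. Let $S^*=\{i:|p^*_i-\hat p_i|>\eta\}$ be the set of *outliers*. An $\ell_\infty^\pm$-projection can spread one large error to every coordinate, so we initialize differently. The proof is in Appendix B.

**Lemma 3.** In $T_{\rm prj}+\mathrm O((k+1)(m+n\log n))$ time, we can find a feasible $p^\circ$ and a set $S$ with $|S|\le2k$ such that $\|p^\circ-p^*\|_\infty\le4D$ and $|p^\circ_i-p^*_i|\le2\eta$ for all $i\notin S\cup S^*$.

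We will need local steps that leave prescribed coordinates fixed. A call does not offer this for $g$, but it does for the function
$$f(p)=\min_{X\subseteq V}g(p+\mathbf 1_X)\ \text{ for feasible }p,\qquad f(p)=+\infty\ \text{ otherwise}.$$

**Lemma 4.** The function $f$ is L-convex and is minimized by $p^*$. Let a call at $p$ return $X$.

- **(a)** For any $B\subseteq V$, the values $F^\pm(B)=\min_{Y\subseteq B}f(p\pm\mathbf 1_Y)$ and their minimizers can be found with $\mathrm O(1)$ calls and $\mathrm O(m+n)$ further time.
- **(b)** We have $s_f(p)=s_g(p+\mathbf 1_X)\le s_g(p)$.
- **(c)** If $g(p)=g_S(p)$, then $f(p)=f_S(p)$.

*Proof.* Write $C(p)=p+\{0,1\}^V$. If $p'\in C(p)$ and $q'\in C(q)$, then $p'\vee q'\in C(p\vee q)$ and $p'\wedge q'\in C(p\wedge q)$. Thus $f$ is submodular. It is invariant along $\mathbf 1$, and $f(p^*)=\min g\le f$.

(a) Let $B'$ be the largest subset of $B$ with $p+\mathbf 1_{B'}$ feasible. A graph search along the inequalities tight at $p$ finds it. We claim that $Y=X\cap B'$ attains $F^+(B)$. The point $p+\mathbf 1_{X\cap B'}$ is feasible because it is the meet of two feasible points.

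Put $x=p+\mathbf 1_X$. We have $F^+(B)=g(q)$ for some $q$ with $p\le q\le p+\mathbf 1+\mathbf 1_{B'}$. Since $q\wedge x\in C(p)$, submodularity shows that $q'=q\vee x$ has $g(q')\le g(q)$. Since $q'\vee(x+\mathbf 1)\in C(p+\mathbf 1)$, it also shows that $q''=q'\wedge(x+\mathbf 1)$ has $g(q'')\le g(q')$. Finally $q''\in C(p+\mathbf 1_{X\cap B'})$, which proves the claim. For $F^-$, apply this to $g(-\,\cdot)$ at $-p$, where $V\setminus X$ is a steepest set.

(b) Taking $B=V$ gives $s_f(p)=f(p)-f(x)=g(x)-f(x)=s_g(x)$. Lemma 2(c) gives the inequality.

(c) For $y\in\mathbb Z^S$ and any $Y$, Lemma 2(b) gives $g(p+y+\mathbf 1_Y)\ge g(p)-s_g(p)=f(p)$. ∎

Fix an integer $H>2\eta$. The algorithm keeps a growing set $S$, initially that of Lemma 3, and a feasible point $p$ in the box
$$Q=\{q:|q_i-p^\circ_i|\le H\text{ for all }i\notin S\}.$$
Thus $|p_i-p^*_i|\le2H$ for $i\notin S\cup S^*$. Let $A^\pm=\{i\notin S:p_i=p^\circ_i\pm H\}$ be the blocked coordinates. We use three operations.

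**Step.** Move to a point minimizing $f$ among the points $p\pm\mathbf 1_Y$ in $Q$. The gain is
$$\Delta=f(p)-\min\{F^+(V\setminus A^+),\,F^-(V\setminus A^-)\}.$$
This takes $\mathrm O(1)$ calls.

**Refit.** Move to a minimizer of $g$ over $p+\mathbb Z^S$. By Lemma 4(c), it also minimizes $f$ there.

Refit is used only with $H=2\eta+1\le3D$. Every $q\in p+\mathbb Z^S$ is then within $7D$ of $p^*$ outside $S$. By Lemma 1, replacing $q$ with $p^*+[q-p^*]_{-7D}^{7D}$ does not increase $g$. So it suffices to search within distance $11D$ of $p^\circ$, starting from the feasible point $p^\circ+[p-p^\circ]_{-H}^H$. By Proposition 1(b), this takes $\mathrm{poly}(|S|,\log D)$ evaluations.

**Sample.** For each sign, order $V$ with $S$ first and $A^\pm$ last. Let $\pi^\pm_i$ be the decrease of $F^\pm$ when $i$ is added to the set of its predecessors. The functions $F^\pm$ are nonincreasing. They are also submodular, as one sees by taking unions and intersections of minimizers. Therefore
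$$\pi^\pm\ge0,\qquad\pi^\pm(V)=s_f(p),\qquad f(p)-f(p\pm\mathbf 1_Y)\le\pi^\pm(Y)\ \text{ for all }Y.\tag{2}$$
Choose a sign uniformly, draw $i$ with probability $\pi_i^\pm/s_f(p)$, and add $i$ to $S$. Prefix sums of $\pi^\pm$ are given by values of $F^\pm$, so binary search does this with $\mathrm O(\log n)$ calls.

The probability that a Sample finds a new outlier is
$$\theta=\frac{\pi^+(S^*\setminus S)+\pi^-(S^*\setminus S)}{2s_f(p)}.$$
There are at most $k$ outliers, so summing over all Samples of an execution gives
$$\mathbb E\Bigl[\sum\theta\Bigr]\le k.\tag{3}$$

**Lemma 5.** If $s_f(p)>0$, then $\theta\ge\frac12-\Delta/s_f(p)$.

*Proof.* Let $X$ be a steepest set for $f$ at $p$, and let $U=\{i:p^*_i>p_i\}$. Put $Y^+=X\cap U$ and $Y^-=V\setminus(X\cup U)$. Submodularity and Lemma 2(a) give
$$f(p+\mathbf 1_{Y^+})+f(p-\mathbf 1_{Y^-})\le f(p+\mathbf 1_X)+f(p+\mathbf 1_U)\le2f(p)-s_f(p).$$
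Since $H>2\eta$, the set $U$ avoids $A^+\setminus S^*$ and contains $A^-\setminus S^*$. Hence $Y^\pm\cap A^\pm\subseteq S^*\setminus S$. The ordering ensures $\pi^\pm(V\setminus A^\pm)\le\Delta$. By (2),
$$s_f(p)\le\pi^+(Y^+)+\pi^-(Y^-)\le2\Delta+2\theta s_f(p).\qquad∎$$

Lemma 5 suggests the following routine.

**Descend$(\sigma,t_{\max})$.** While $s_f(p)>\sigma/2$ and fewer than $t_{\max}$ Steps have been made, perform a Step if $\Delta\ge s_f(p)/4$ and a Sample otherwise.

Each of its Steps gains more than $\sigma/8$, and each of its Samples has $\theta\ge1/4$.

> **Algorithm 1.** Outlier-robust steepest descent
>
> 1. Compute $p^\circ$ and $S$ by Lemma 3. Set $p\gets p^\circ$ and $H\gets2\eta+1$.
> 2. Refit, and then Step until $\Delta=0$. Set $\sigma\gets s_f(p)$.
> 3. Repeat $k$ times: Sample, then Refit.
> 4. Run Descend$(\sigma,96H)$ and go to line 2.
>
> As soon as $s_f(p)=0$, return $p+\mathbf 1_X$, where $X$ is the answer to a call at $p$.

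### 3.2 Analysis

*Proof of Theorem 1(1).* The output is optimal by Lemma 4(b). Each Step and Refit minimizes $f$ over the box spanned by the old and new points. By Lemma 2(c), $s_f(p)$ therefore never increases. Call one pass through lines 2–4 a *phase*.

*Cost of a phase.* Let $p$ be the point after the Refit in line 2. For $q\in Q$, put $u=[q-p]_{-2H}^{2H}$. Then $q-p-u\in\mathbb Z^S$, so $p+u\in Q$. Lemma 1 and $f(p)=f_S(p)$ give $f(p+u)\le f(q)$. Hence the restriction of $f$ to $Q$, which is L♮-convex, has a minimizer within distance $2H$ of $p$.

By Proposition 1(a), line 2 takes at most $4H+1$ iterations. A phase thus makes $\mathrm O(H+k\log n)$ calls, excluding the Samples in Descend. By (3), the expected number of those Samples over all phases is at most $4k$.

*Number of phases in general.* Line 2 ends with $\Delta=0$. Unless the algorithm has stopped, Lemma 5 then gives $\theta\ge1/2$. For $k=0$ this is impossible, so there is only one phase. For $k\ge1$, every phase but the last contains a Sample with $\theta\ge1/2$. By (3), the expected number of phases is at most $2k+1$.

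*Number of phases for integer values.* Let $k\ge1$. Call a completed phase *good* if some Sample in line 3 has $\theta\le1/32$. Every other completed phase contributes more than $k/32$ to the sum in (3). There are therefore at most $32$ such phases in expectation.

Consider a Sample in line 3 with $\theta\le1/32$. At that moment $f(p)=f_S(p)$, so $\pi^\pm(S)=0$. Take $r=2H$ in Lemma 2(d). The sets $P^\pm$ lie in $S\cup S^*$, so by (2) its hypothesis holds with
$$\mu=2\theta s_f(p)\le\sigma/16.$$
We obtain a $(\sigma,2H)$-witness for $(f,p,S)$. It remains a witness until line 3 ends, because $S$ only grows and coordinates outside $S$ do not move.

Apply (1) with $p$ and $S$ as they are at the end of line 3, where $f(p)=f_S(p)$. After $t\ge1$ Steps of Descend, the current point $q$ has $\|q-p\|_{-S}\le t$. Hence
$$t\sigma/8<f(p)-f(q)\le6H\sigma+t\sigma/16,$$
so $t<96H$. Descend therefore ends with slope at most $\sigma/2$. Slopes are integers and start at most $M$, so there are at most $\log_2M+1$ good phases.

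*Remaining work.* The number $\nu$ of Samples with $\theta\ge1/4$ is stochastically dominated by a sum of $k$ independent geometric variables of mean $4$. Both $|S|$ and the number of Refits are $\mathrm O((k+1)(\nu+1))$. Every fixed moment of $\nu$ is polynomial in $k$. The Refits thus use $\mathrm{poly}(k,\log D)$ evaluations and operations in expectation, besides $\mathrm O(m+n)$ setup time each. ∎

**Corollary 1.** Let $h=h(p^*-\hat p)$, and suppose only $\hat p$ and $D$ are given. The bounds of Theorem 1 hold with $k=\eta=h+1$. For integer-valued $g$, the expected number of calls is $\mathrm O((h+1)\log n\log M)$ in the first claim and $\mathrm O((h+1)\Lambda^6)$ in the second.

*Proof.* Try $k=\eta=\min\{2^j,D\}$ for $j=0,1,\dots$. Abort a trial when its calls, evaluations or other operations exceed $C$ times their expected bounds. These bounds can be computed, since the proofs use $M$ only as a bound on $s_g(p^\circ)$. Any output has slope zero and is thus optimal.

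Once $2^j\ge h$, the hypotheses of Theorem 1 hold, and a trial fails with probability $\mathrm O(1/C)$ by Markov's inequality. The budgets grow geometrically at a bounded rate. A sufficiently large constant $C$ therefore makes the expected costs a convergent geometric series. ∎

We next check that the solvers used in [17] supply certificates, so that both claims apply. The reductions of the local problems are those of [17, Section 3]. Below, $\tilde{\mathrm O}$ hides powers of $\Lambda$.

### 3.3 Weighted perfect bipartite matching

On a bipartite graph with sides $L,R$ and $m$ edges, $g(p)=p(L)-p(R)$ subject to $p_i-p_j\ge w_{ij}$ for each edge $ij$. A call finds a maximum matching of the tight edges.

Let $v$ be $+1$ on unmatched vertices of $L$, $-1$ on unmatched vertices of $R$, and zero elsewhere. Then $g(q)-g(p)-\langle v,q-p\rangle$ is the total slack of the matched edges at $q$, which is nonnegative. Kőnig's theorem gives $\|v\|_1=2s_g(p)$. So $v$ is a certificate and slopes are at most $n/2$. The expected time is $\tilde{\mathrm O}(m\sqrt n\,(h+1)+\mathrm{poly}(h))$.

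### 3.4 Weighted matroid intersection

For two rank-$r$ matroids with a common base, $g(p)=\max_{B\in\mathcal B_1}p(B)+\max_{B\in\mathcal B_2}(w-p)(B)$. A call finds a largest common independent set $I$ of the two matroids of maximizing bases, and $s_g(p)=r-|I|\le r$.

Extend $I$ to maximizing bases $B_1$ and $B_2$. Maximality gives $B_1\cap B_2=I$, so $\mathbf 1_{B_1}-\mathbf 1_{B_2}$ is a certificate. With $\tau$-time independence oracles, the expected time is $\tilde{\mathrm O}(\tau nr^{1.5}(h+1)+\mathrm{poly}(h))$.

### 3.5 Discrete energy minimization and general functions

By Lemma 1, the subgradients of $g$ at $p$ are exactly the bases of the submodular function $X\mapsto g(p+\mathbf 1_X)-g(p)$. A certificate is therefore an optimal base in Edmonds' min–max theorem. Combinatorial and minimum-norm-point algorithms for submodular minimization compute such a base.

For discrete energies the local problem is a minimum cut, and the base is the vector of node excesses left by a maximum flow. For integer-valued energies on a graph with $m\ge n$ edges, the expected time is $\tilde{\mathrm O}(mn^2(h+1)+\mathrm{poly}(h))$.

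## 4 Learning predictions

The h-index is not convex, so the gradient method of [17] does not apply to it directly. However, it satisfies the triangle inequality. The familiar rule of reusing the last solution (see, e.g., [3]) thus loses only a factor of two, which Corollary 1 absorbs.

**Proposition 2.** For any optimal solutions $p_1^*,\dots,p_T^*$ of successive instances and any $q\in\mathbb R^V$,
$$\sum_{t=2}^Th(p_t^*-p_{t-1}^*)\le2\sum_{t=1}^Th(p_t^*-q).$$
If the solutions are i.i.d., then $\mathbb E\,h(p_2^*-p_1^*)\le2\inf_q\mathbb E\,h(p_1^*-q)$.

*Proof.* At most $h(e)+h(e')$ entries of $e+e'$ exceed $h(e)+h(e')$ in absolute value. Hence $h(e+e')\le h(e)+h(e')$. Apply this to $e=p_t^*-q$ and $e'=q-p_{t-1}^*$, and then sum or take expectations. ∎

## 5 Whether the h-index can be improved

A *probe* at $p$ reveals the values of an L♮-convex function at all points $p\pm\mathbf 1_X$. It determines an evaluation, the answer to a call and, by Section 3.5, a certificate. The next theorem shows that the second bound of Corollary 1 is optimal up to polylogarithmic factors, even if a bound on each coordinate's error is known in advance.

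**Theorem 2.** Let $e\in\mathbb Z_{\ge0}^V$ and $\hat p=0$. Consider the L♮-convex functions $g(p)=\|p-p^*\|_\infty^\pm$ with integer $p^*$ and $|p_i^*|\le e_i$ for all $i$. Any randomized algorithm that always minimizes these functions using only probes makes at least $h(e)/16$ probes in expectation on one of them.

*Proof.* The lifting of $g$ is the largest entry of a translate of its argument minus the smallest entry, which is L-convex. The unique minimizer of $g$ is $p^*$.

Let $h=h(e)\ge1$, and choose a set $I$ of $h$ indices with $e_i\ge h$. Draw $p_i^*$ independently and uniformly from $\{0,\dots,h\}$ for $i\in I$, and set the other entries to zero. A probe at $p$ is determined by the maximum and minimum of $p_i^*-p_i$ over $I$, together with the indices attaining them.

Keep an interval of possible values for each $p_i^*$. A *test* asks whether $p_i^*$ equals a specified endpoint of its interval, and updates the interval. Given past tests, the entries are independent and uniform on their intervals. Each test therefore succeeds with probability at least $1/(h+1)$.

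To simulate a probe, repeatedly test the upper endpoint $u_i$ of an index maximizing $u_i-p_i$. The first success reveals the maximum, after at most $h+1$ tests in expectation. At most $h-1$ further tests reveal the other indices attaining it. Treat the minimum in the same way. Conditionally on the past, a probe costs at most $4h$ tests in expectation.

An algorithm that is always correct can stop only when every interval is a single point. For index $i$, this requires at least $\min\{p_i^*,h-p_i^*\}+1$ tests, which has mean at least $h/4$. The expected number of probes is thus at least $(h^2/4)/(4h)=h/16$. ∎

## 6 Conclusion

For integer-valued L-/L♮-convex functions, the h-index of the prediction error determines the number of local queries up to polylogarithmic factors.

Our results have limitations. The algorithms are randomized, and their time includes a polynomial in the number of outliers, so the saving in time is clearest when outliers are few. The lower bound counts evaluations as queries and so matches only the version with certificates. For real-valued functions we obtain $\mathrm O((h+1)^2\log n)$ calls. We do not know whether a nearly linear bound independent of the function values is possible.

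## References

1. D. Adil, B. Bullins, A. Jambulapati, A. Sidford. Convex optimization with $p$-norm oracles. arXiv:2410.24158.
2. B. Axelrod, Y. P. Liu, A. Sidford. Near-optimal approximate discrete and continuous submodular function minimization. SODA 2020.
3. A. Blum, V. Srinivas. Competitive strategies to use "warm start" algorithms with predictions. SODA 2025.
4. Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian. Acceleration with a ball optimization oracle. NeurIPS 2020.
5. D. Chakrabarty, Y. T. Lee, A. Sidford, S. C. Wong. Subquadratic submodular function minimization. STOC 2017.
6. J. Y. Chen, S. Silwal, A. Vakilian, F. Zhang. Faster fundamental graph algorithms via learned predictions. ICML 2022.
7. L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. FOCS 2022.
8. M. Dinitz, S. Im, T. Lavastida, B. Moseley, S. Vassilvitskii. Faster matchings via learned duals. NeurIPS 2021.
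9. A. Ene, H. L. Nguyen. A faster scaling algorithm for maximum weight matroid intersection. arXiv:2611.15822.
10. K. Fountoulakis, D. Wang, S. Yang. $p$-norm flow diffusion for local graph clustering. ICML 2020.
11. A. Graur, H. Jiang, A. Sidford. Sparse submodular function minimization. FOCS 2023.
12. V. Kolmogorov, A. Shioura. New algorithms for convex cost tension problem with application to computer vision. *Discrete Optim.* 6, 2009.
13. L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms* 30, 2007.
14. K. Murota. *Discrete Convex Analysis*. SIAM, 2003.
15. K. Murota, A. Shioura. Exact bounds for steepest descent algorithms of L-convex function minimization. *Oper. Res. Lett.* 42, 2014.
16. R. Paes Leme, C. Podimata, J. Schneider. Density-based algorithms for corruption-robust contextual search and convex optimization. arXiv:2206.07528.
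17. S. Sakaue, T. Oki. Discrete-convex-analysis-based framework for warm-starting algorithms with predictions. NeurIPS 2022; arXiv:2205.09961.
18. S. Sakaue, T. Oki. Rethinking warm-starts with predictions: Learning predictions close to sets of optimal solutions for faster L-/L♮-convex function minimization. ICML 2023.
19. G. Zambelli. Mixed-integer dual network problems are solvable in strongly polynomial time. arXiv:2611.14045.

# Appendix

## A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* We may assume that $p+u+u'$ is feasible. By adding multiples of $\mathbf 1$, we may also assume $u,u'\ge0$. For integers $a,b\ge0$, let
$$x_{a,b}=p+(u\wedge a\mathbf 1)+(u'\wedge b\mathbf 1).$$
By comonotonicity, the difference of any two entries of $x_{a,b}$ lies between the corresponding differences for $p$ and $p+u+u'$. Hence $x_{a,b}$ is feasible.

The sets $\{i:u_i>a\}$ and $\{i:u'_i>b\}$ are nested. Submodularity for $x_{a+1,b+1}$ and $x_{a,b}+\mathbf 1$ therefore gives
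$$\varphi(x_{a+1,b+1})+\varphi(x_{a,b})\ge\varphi(x_{a+1,b})+\varphi(x_{a,b+1}).$$
Sum over $0\le a<\|u\|_\infty$ and $0\le b<\|u'\|_\infty$. ∎

*Proof of Lemma 2.* (a) Lemma 1 gives $\varphi(p^*)+\varphi(p)\ge\varphi(p+\mathbf 1_U)+\varphi(p^*-\mathbf 1_U)$. The last term is at least $\varphi(p^*)$.

(b) Let $[a,b]$ be the smallest interval containing $0$ and all $q_i-p_i$ with $i\notin S$. Then $b-a=\|q-p\|_{-S}$. For $q'\in q+\mathbb Z^S$, put $u=[q'-p]_a^b$ and $u'=q'-p-u\in\mathbb Z^S$.

The vector $u-a\mathbf 1$ is a sum of $b-a$ indicators of nested sets. Repeated use of Lemma 1 gives $\varphi(p+u)\ge\varphi(p)-(b-a)s_\varphi(p)$. One more use gives
$$\varphi(q')\ge\varphi(p+u')-(b-a)s_\varphi(p)\ge\varphi_S(p)-(b-a)s_\varphi(p).$$

(c) Fix $X$, and put $q=p'+\mathbf 1_X$ and $U=\{i:q_i>p_i\}$. The point $q-\mathbf 1_U$ lies between $p\wedge p'$ and $p\vee p'$. By Lemma 1,
$$\varphi(q)\ge\varphi(q-\mathbf 1_U)+\varphi(p+\mathbf 1_U)-\varphi(p)\ge\varphi(p')-\varepsilon-s_\varphi(p).$$

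(d) Feasibility follows from Lemma 1. The vector $p^*-\tilde p$ is positive on $P^+$, negative on $P^-$, and zero elsewhere. Fix $X$ with $q=\tilde p+\mathbf 1_X$ feasible, and let
$$W=\{i:q_i>p_i^*\}=P^-\cup(X\setminus P^+).$$
Part (a), applied at $q$ to $V\setminus W$, gives $\varphi(q)\ge\varphi(q-\mathbf 1_W)$.

With $Y=X\cap P^+$ and $Y'=P^-\setminus X$, we have $q-\mathbf 1_W=\tilde p+\mathbf 1_Y-\mathbf 1_{Y'}$. The vectors $\tilde p-p$, $\mathbf 1_Y$ and $-\mathbf 1_{Y'}$ are pairwise comonotone, since $\tilde p-p$ equals $r$ on $Y$ and $-r$ on $Y'$. Two uses of Lemma 1 give
$$\varphi(q-\mathbf 1_W)\ge\varphi(\tilde p)+\varphi(p+\mathbf 1_Y)+\varphi(p-\mathbf 1_{Y'})-2\varphi(p)\ge\varphi(\tilde p)-\mu.\qquad∎$$

## B Proof of Lemma 3

Give arc $(i,j)$ length $\gamma_{ij}$, and let $\mathrm{dist}$ denote shortest-path distance. Then
$$\mathrm{dist}(i,j)\ge p_j^*-p_i^*\ge\hat p_j-\hat p_i-2D.\tag{4}$$
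Start with $S=\emptyset$ and compute
$$b=\hat p+\eta\mathbf 1+2D\mathbf 1_S,\qquad p_j^\circ=\min_i\{b_i+\mathrm{dist}(i,j)\}.$$
This is one run of Dijkstra's algorithm, with any feasible point as the potential. The point $p^\circ$ is feasible and satisfies $p^\circ\le b$. Together with (4), this gives $\|p^\circ-\hat p\|_\infty\le3D$.

Suppose $p_j^\circ<\hat p_j-\eta$ for some $j\notin S$, and let $i$ attain the minimum. By (4), $i\notin S$. Hence
$$\hat p_j-\hat p_i>\mathrm{dist}(i,j)+2\eta\ge p_j^*-p_i^*+2\eta,$$
so $i$ or $j$ is an outlier. Add both to $S$ and recompute. This happens at most $k$ times. At the end, $|p_j^\circ-\hat p_j|\le\eta$ for all $j\notin S$, and the lemma follows. ∎

## C Proof of Theorem 1(2)

Algorithm 1 obtains a witness through $k$ exact Refits per phase. Here we replace them by $\mathrm O(\Lambda)$ cutting-plane searches that discover coordinates as they run.

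The first claim covers $k=0$, so let $k\ge1$. Replace $M$ by $\max\{2,s_g(p^\circ)\}$ and set
$$R=8DM,\qquad J=\lceil\log_2R\rceil,\qquad\beta=96k(J+1),$$
$$K=(2J+2)(\lfloor\log_2M\rfloor+1),\qquad\ell=\ln(4nR),\qquad\kappa=20K\ell.$$

Every base point $z$ below satisfies $g(z)\le g(p^\circ)$. Lemma 2(b) then gives $g(z)-\min g\le R$. Each step of steepest descent gains at least one, so $z+[0,R]^V$ contains a minimizer of $g$.

For $w\ge0$, define
$$\Phi(y)=g(z+y)+\langle w,y\rangle.$$
Taking the meet of $z+y$ with that minimizer does not increase $\Phi$. Hence the minima of $\Phi$ over $\mathbb Z_{\ge0}^V$ and over $\mathbb Z_{\ge0}^S$ are attained in $[0,R]^V$.

### C.1 Cutting planes with a growing support

**Lemma 6.** Let $\sigma\ge s_g(z)$ be positive, $w\in[0,\sigma]^V$, $\rho\in\mathbb Z_{\ge1}$ and $S\subseteq V$. Put $T=\lfloor20(|S|\ell+2\kappa\beta)\rfloor+1$. With $\mathrm O(T)$ calls we can find $S'\supseteq S$ and $y\in\mathbb Z_{\ge0}^{S'}$ such that $|S'|\le|S|+T/\kappa$, $\Phi(y)\le\Phi(0)$, and
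$$\Phi(y)\le\Phi(y^*)+3\rho\sigma$$
for every integer $y^*\in[0,R]^V$ with $y^*(V\setminus S)\le\beta\rho$. If the guarantee is needed only for $y^*\in\mathbb Z^S$, we can take $S'=S$. For failure probability $\varepsilon$, the further time is $\mathrm O(T(m+n\log n))+\mathrm{poly}(T,\Lambda,1/\varepsilon)$.

*Proof.* The search runs for $T$ rounds and returns the best of $0$ and the candidates it generates. Suppose some $y^*$ as in the statement violates the guarantee. Then $z+y^*$ is feasible, and every candidate $y$ has $\Phi(y)>\Phi(y^*)+3\rho\sigma$.

*Generating a cut.* Let $S_t\supseteq S$, and let $c\in[0,R]^V$ be supported on $S_t$. Without knowing $y^*$, we construct $a$ supported on $S_t$ and $b\ge0$ supported outside $S_t$ such that
$$\|a\|_1\le2n,\qquad\|b\|_1\le1,\qquad\langle a,c-y^*\rangle+\langle b,y^*\rangle/\rho\ge1.\tag{5}$$

Choose $\xi\in[0,1)$ so that every $c_i+\xi$ is at distance at least $1/(2n)$ from the integers. Put
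$$u=\lfloor c+\xi\mathbf 1\rfloor,\qquad x=(u-\rho\mathbf 1)^+.$$
Any two entries of $c-u$ differ by at most $1-1/n$. Also $x\le c$, and $u$ vanishes outside $S_t$.

*Case 1: $z+x$ is infeasible.* Take a violated inequality and let $\gamma=\gamma_{ij}-z_j+z_i\ge0$. Then $x_j-x_i\ge\gamma+1$ and $y_j^*-y_i^*\le\gamma$. Hence $j\in S_t$ and $u_j=x_j+\rho$, while $u_i\le x_i+\rho$.

- If $i\in S_t$, then $c_j-c_i\ge\gamma+1/n$. Take $a=n(\mathbf 1_{\{j\}}-\mathbf 1_{\{i\}})$ and $b=0$.
- If $i\notin S_t$, then $c_j\ge u_j-1\ge\gamma+\rho$. Take $a=\mathbf 1_{\{j\}}/\rho$ and $b=\mathbf 1_{\{i\}}$.

Both choices satisfy (5).

*Case 2: $z+x$ is feasible.* Write $G(y)=g(z+y)$. A call at $z+x$ returns a set $X$, the slope $s$ and a certificate $v$. The candidate is $y=(x+\mathbf 1_X-\mathbf 1)^+\le c$. Lemma 1, applied to $y$ and $(x+\mathbf 1_X)\wedge\mathbf 1$, gives
$$G(y)\le G(x+\mathbf 1_X)+\sigma=G(x)-s+\sigma.\tag{6}$$

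Let $Z=\{i:x_i=0\}$ and $W=V\setminus X$. We claim that $v^+(Z)\le\sigma$, however large $s$ is. The subgradient inequality gives $v(X)\le-s=-v^-(V)$. Thus $v\le0$ on $X$, $v\ge0$ on $W$, and $v(W)=s=G(x)-G(x-\mathbf 1_W)$. It also gives $v(W\setminus Z)\ge G(x)-G(x-\mathbf 1_{W\setminus Z})$. Therefore
$$v^+(Z)=v(W\cap Z)\le G(x-\mathbf 1_{W\setminus Z})-G(x-\mathbf 1_W)\le G(0)-G(-\mathbf 1_{W\cap Z})\le\sigma.$$
The middle inequality is submodularity for $x-\mathbf 1_W$ and $0$.

Put $\omega=v^-(V\setminus S_t)$. We have $u-x=\rho\mathbf 1-(\rho\mathbf 1-u)^+$. The subtracted vector has entries in $[0,\rho]$, vanishes outside $Z$, and equals $\rho$ outside $S_t$. Since $v(V)=0$ and $v$ is a subgradient,
$$\langle v,u-x\rangle\ge\rho\omega-\rho\sigma,\qquad\langle v,c-u\rangle\ge-(1-1/n)s,\qquad\langle v,x-y^*\rangle\ge G(x)-G(y^*).$$
Add these three inequalities, and use (6) and $y\le c$. This gives
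$$\langle v+w,c-y^*\rangle\ge\Phi(y)-\Phi(y^*)-(\rho+1)\sigma+\rho\omega+s/n\ge\zeta,$$
where $\zeta=\rho\sigma+\rho\omega+s/n$.

Take $a=(v+w)/\zeta$ on $S_t$ and $b=\rho v^-/\zeta$ outside $S_t$. For $i\notin S_t$ we have $(v_i+w_i)(c_i-y_i^*)\le v_i^-y_i^*$, which gives the last condition in (5). The norm bounds follow from $\|v+w\|_1\le2s+n\sigma\le2n\zeta$ and $\rho\omega\le\zeta$.

*Choosing the queries.* Let $a_t,b_t$ be the cut generated at $c_t$ in round $t$, and define
$$S_t=S\cup\Bigl\{i:\sum_{t'<t}b_{t',i}\ge\kappa\Bigr\},\qquad\lambda_t(q)=\bigl(\tfrac12+\langle a_t,q-c_t\rangle\bigr)^+.$$
Then $S'=S_{T+1}$ has size at most $|S|+T/\kappa$. Moreover, $\sum_tb_{t,i}\le\kappa+1$ for every $i$, and this sum is zero on $S$.

Consider the log-concave density on $[0,R]^{S_t}$ proportional to $\exp(-\sum_{t'<t}\lambda_{t'})$. Choose $c_t\in[0,R]^{S_t}$ so that every closed halfspace containing it has mass at least $1/4$. If $S_t$ is empty, take $c_t=0$.

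Let $I_t$ be the average of $\exp(-\sum_{t'\le t}\lambda_{t'})$ over $[0,R]^V$. Since $\lambda_t\ge1/2$ on a set of mass at least $1/4$,
$$I_t\le\bigl(1-\tfrac14(1-e^{-1/2})\bigr)I_{t-1}\le e^{-1/10}I_{t-1}.$$

Conversely, let $q$ be within $1/(4n)$ of $y^*$ on every coordinate in $S'$. By (5), $\lambda_t(q)\le\langle b_t,y^*\rangle/\rho$, so $\sum_t\lambda_t(q)\le(\kappa+1)\beta$. Such points fill at least a fraction $(4nR)^{-|S'|}$ of the cube. Comparing the two bounds on $I_T$ yields
$$T/10\le|S'|\ell+(\kappa+1)\beta\le|S|\ell+T/20+2\kappa\beta.$$
This contradicts the choice of $T$.

If only $y^*\in\mathbb Z^S$ matters, keep $S_t=S$ throughout. Then $\langle b_t,y^*\rangle=0$ and the same argument applies.

*Computing $c_t$.* We use three facts from [13].

- A halfspace containing the mean of a log-concave density has mass at least $1/e$.
- A one-dimensional log-concave density of variance one is bounded by one.
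- A log-concave density can be sampled to any inverse-polynomial total variation error in polynomial time, given evaluation access and polynomial-size bounds on its location and scale.

Our densities meet the last requirement, since each is the exponential of an explicit concave $2nT$-Lipschitz function on a box of side $R$. By the first two facts, any point within $0.1$ of the mean in the inverse-covariance norm is a valid $c_t$. By Markov's inequality, the average of $\mathrm O(|S_t|T/\varepsilon)$ samples is such a point except with probability $\varepsilon/T$. ∎

### C.2 One phase

A phase starts with a feasible $z\in Q$ and an integer $H>2\eta$. Initially $z=p^\circ$ and $H=2\eta+1$. Let $\sigma=s_g(z)$. If $\sigma=0$, return $z$. Otherwise $\sigma\ge1$, and we halve the slope as follows.

**Growing the set.** Put $\delta=\sigma/(16k(J+1))$, $S^0=S$, $w^0=y^0=0$ and $\rho_j=2^{J-j}$. For $j=1,\dots,J+1$, set
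$$w^j=w^{j-1}+\delta\mathbf 1_{V\setminus S^{j-1}}.$$
For $j\le J$, obtain $(S^j,y^j)$ by applying Lemma 6 to $(w^j,\rho_j,S^{j-1})$. Let $\Phi_j$ be the objective with weights $w^j$, and let $y_j^*\in[0,R]^V$ minimize it over $\mathbb Z^V_{\ge0}$.

We show by induction that $\Phi_j(y^j)\le\Phi_j(y_j^*)+3\rho_j\sigma$ for $j\le J$. For $j=0$ this follows from $R\le\rho_0$. Suppose it holds for $j-1$. Since $y^{j-1}$ is supported on $S^{j-1}$, we have $\Phi_j(y^{j-1})=\Phi_{j-1}(y^{j-1})$. Hence
$$\delta\,y_j^*(V\setminus S^{j-1})=\Phi_j(y_j^*)-\Phi_{j-1}(y_j^*)\le\Phi_{j-1}(y^{j-1})-\Phi_{j-1}(y_{j-1}^*)\le3\rho_{j-1}\sigma.$$
That is, $y_j^*(V\setminus S^{j-1})\le\beta\rho_j$. For $j\le J$, Lemma 6 now completes the induction step. For $j=J+1$, the same inequality shows that $y^\uparrow=y_{J+1}^*$ has entries at most $\beta/2$ outside $S^J$.

Let $w^\uparrow=w^{J+1}$. Repeat the construction for $g(-\,\cdot)$ at $-z$, starting from $S^J$, to define $w^\downarrow$ and $y^\downarrow$. Let $S$ be the final set. Both weight vectors vanish on the original $S^0$ and have entries at most $\sigma/(16k)$.

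**A witness exists.** The function
$$\Psi(q)=g(q)+\langle w^\uparrow,(q-z)^+\rangle+\langle w^\downarrow,(q-z)^-\rangle$$
is submodular. It is minimized over $q\ge z$ by $z+y^\uparrow$, and over $q\le z$ by $z-y^\downarrow$. Taking the meet with the first point and then the join with the second therefore never increases $\Psi$. So $\Psi$ has a global minimizer $z'$ between them, and $|z_i'-z_i|\le\beta/2$ outside $S$.

Apply Lemma 2(d) to $g$ at $z'$ with radius $2H$. If $i\in P^+\setminus(S^0\cup S^*)$, then $z_i'<p_i^*-2H\le z_i$. Raising $z_i'$ by one thus does not increase the penalty. Coordinates in $S^0$ have no penalty. Optimality of $z'$ gives
$$g(z')-g(z'+\mathbf 1_Y)\le|Y\cap S^*|\,\frac{\sigma}{16k}\qquad(Y\subseteq P^+).$$
The symmetric bound holds for subsets of $P^-$. Since $P^+$ and $P^-$ are disjoint, we may take $\mu=\sigma/16$. Hence $(g,z,S)$ has a $(\sigma,r)$-witness with $r=2H+\beta/2$.

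**Approximate Refit.** Apply Lemma 6 with $w=0$, $\rho=1$ and $S$ fixed. This gives a point $z_1$ whose value is within $3\sigma$ of the minimum over $z+\mathbb Z_{\ge0}^S$. By Lemma 2(c), $s_g(z_1)\le4\sigma$. A downward search from $z_1$ then gives $z_2$, with value within $12\sigma$ of the minimum over $z_1-\mathbb Z_{\ge0}^S$. For every $q\in z+\mathbb Z^S$,
$$g(q)\ge g(q\wedge z_1)+g(q\vee z_1)-g(z_1)\ge g(z_2)-15\sigma.$$
Thus $f(z_2)\le g(z_2)\le g_S(z)+15\sigma$.

**Descent.** Run Descend$(\sigma,16(3r+16))$ from $z_2$. Suppose it reaches $q$ after $t\ge1$ Steps. We have $f(q)=g(q+\mathbf 1_X)$ for some $X$. Inequality (1) for $(g,z,S)$, with $S$ as it was before Descend, gives
$$t\sigma/8<f(z_2)-f(q)\le(3r+15)\sigma+(t+1)\sigma/16.$$
Hence $t<16(3r+16)$, and Descend ends at a point $p$ with $s_f(p)\le\sigma/2$.

Let a call at $p$ return $X$. Start the next phase from $p+\mathbf 1_X$, with $H$ increased by one. By Lemma 4(b), the new point has $g$-slope at most $\sigma/2$. Its value is $f(p)\le g(z_2)\le g(z)$, as required of base points.

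### C.3 Total cost

There are at most $\lfloor\log_2M\rfloor+1$ phases, and hence at most $K$ searches. Give each search failure probability $1/(4K)$. Restart from the output of Lemma 3 if a phase fails to halve the slope or if more than $16k$ Samples are requested in total. Every Sample has $\theta\ge1/4$, so by (3) the latter event has probability at most $1/4$. An attempt therefore succeeds with probability at least $1/2$.

A search increases $|S|$ to at most $(1+1/K)|S|+41\beta$. Throughout an attempt,
$$|S|\le3(18k+41K\beta)=\mathrm O(k\Lambda^3).$$
Each search thus has $T=\mathrm O(k\Lambda^4)$ rounds, and all searches together make $\mathrm O(k\Lambda^6)$ calls.

Since $H\le2\eta+\log_2M+2$, the descents make $\mathrm O((\eta+k\Lambda)\log M+k\log n)$ calls. The remaining time is $\mathrm O(m+n\log n)$ per call or search round, plus $\mathrm{poly}(k,\Lambda)$. ∎
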